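\documentclass[journal, a4paper, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}

\title{Multi-Access Cache-Aided Multi-User PIR:\\ The Exact Second-Order Rate for Small Caches and the Gap to the Product Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the product design of Vaidya and Rajan for multi-access cache-aided multi-user Private Information Retrieval (MuPIR) can be improved. There are $N$ files on $S$ non-colluding servers, $C$ caches, and one user for each of the $K=\binom{C}{L}$ sets of $L$ caches. Queries are independent of the file contents. The product design has rate $(1-S^{-N})\frac{S}{S-1}R_0$, where $R_0$ is the rate of the underlying caching scheme. Fix $C,L,S$, and let the caches together hold a fixed fraction $t\in(0,1)$ of the library. We prove that the optimal rate is
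\[
\frac{S}{S-1}\Big(R_0-\frac{t\,\Gamma}{C(S-1)N}\Big)+O\Big(\frac{\log N}{N^2}\Big)
\]
for an explicit positive integer $\Gamma$. The lower bound allows coded placement and nonlinear answers. Thus the optimal rate approaches its limit like $1/N$, whereas single-user PIR does so exponentially. The scheme turns the interference that protects the demands into secret shares of uncached data. We also treat integer $t\ge1$, assuming uncoded placement, $N\ge K$ and $C\ge10(t+L)$. There the best relative saving over $\frac{S}{S-1}R_0$ has order $R_0/(SN)$ when $t$ and $L$ are fixed, and this order is correct up to a polylogarithmic factor when only $L$ is fixed.
\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) \cite{Chor} lets a user download a file from several servers while hiding its index from each of them. Coded caching \cite{MAN} uses content stored near the users to make one broadcast serve many of them. Zhang \emph{et al.} \cite{Zhang} joined the two in the cache-aided MuPIR problem and gave a \emph{product design}, whose rate is the product of a caching rate and a PIR rate. Vaidya and Rajan \cite{VR} extended this design to the multi-access network of \cite{MKR}.

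Better rates are known for dedicated caches with two files \cite{Zhang,Zhang2}, and with at most as many files as users if the assignment of cache contents to users is hidden from the servers \cite{Rajput}. The schemes of \cite{VRPDA} reduce subpacketization at a slightly higher rate. For a large library, the lower bounds in these works come from caching without privacy or from single-user cache-aided PIR \cite{Tandon}. Except at large memory, they leave a gap of at least $S/(S-1)$ to the product design as $N\to\infty$. This paper gives lower bounds that use privacy and the presence of many users together, and schemes that meet them in the regimes stated below.

\textit{Notations}: We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. The family of $j$-subsets of $\cS$ is $\binom{\cS}{j}$, and $Z_\cU=(Z_c)_{c\in\cU}$. Bit strings are added over $\mathbb F_2$. Also $a\vee b=\max\{a,b\}$ and $\Delta f(m)=f(m)-f(m-1)$.

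We first recall the results with which we compare.

\subsection{Private Information Retrieval \cite{SJ}}
With one user, $N$ files of unit size and $S$ non-colluding servers, the least possible download is
\[
1+\frac1S+\dots+\frac1{S^{N-1}}=\frac{S}{S-1}\,(1-S^{-N}).
\]

\subsection{Multi-Access Caching and the Product Design \cite{MKR,VR}}
Suppose that each of $C$ caches holds $M$ files and that there is one user for each $L$-subset of the caches. Put $t=CM/N$. For integer $t$, the scheme of \cite{MKR} has rate
\begin{equation}\label{R0}
R_0(t)=\frac{\binom{C}{t+L}}{\binom Ct}=\frac{\binom{C-t}{L}}{G_t},\qquad G_t=\binom{t+L}{L}.
\end{equation}
We extend $R_0$ to real $t$ by linear interpolation. Without privacy this rate is optimal under uncoded placement when $N\ge K=\binom CL$ \cite{BE}. Coded placement improves on it for $t>1$ and $L\ge2$ \cite{NR}. The product design of \cite{VR} has rate
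\[
R_{PD}(t)=(1-S^{-N})R_\infty(t),\qquad R_\infty(t)=\frac{S}{S-1}R_0(t).
\]
Comparison with \cite{BE} shows that it is within a factor $S/(S-1)\le2$ of the best uncoded placement when $N\ge K$ \cite{VR}.

\subsection{Our Contributions}
\begin{itemize}
\item Theorem~\ref{T1} determines the optimal rate over all placements up to $O(\log N/N^2)$, for fixed $C,L,S$ and $0<t<1$. To our knowledge this is new even for two users with dedicated caches.
\item Theorem~\ref{T2} replaces the factor $S/(S-1)$ by $1+\frac{K}{(S-1)N}$, for uncoded placement, $N\ge K$ and every $t$.
\item Theorem~\ref{T3} treats the integer points of \cite{VR}, for uncoded placement, $N\ge K$ and $C\ge10(t+L)$. It finds the order of the best possible saving for fixed $t$ and $L$.
\item Sections~\ref{S1} and~\ref{S3} contain the schemes, and Section~\ref{LB} the lower bounds.
\end{itemize}

The closest earlier construction is the two-file scheme of \cite{Zhang2}, which attaches one uncached bit of each file to each multicast group. We also attach uncached data to multicast groups. What is new is its use as a secret sharing among the caches, which works for any $N$ and helps users outside the group. Our queries are the additive queries of \cite{Chor,Shah}, and multicasting linear combinations of files is as in \cite{LFR}. The word piggybacking is borrowed from storage codes \cite{Piggy}. Omitting linearly dependent transmissions follows \cite{YMA1}, and the two-layer delivery of Section~\ref{S3} resembles hierarchical caching \cite{Hier}. Lemma~\ref{chain} combines the PIR induction of \cite{SJ,BU} with the chain of users in \cite{YMA2,BE}.

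\section{System Model}
Each of $S\ge2$ servers stores independent files $W_1,\dots,W_N$, each uniform on $F$ bits. Entropies are divided by $F$. There are $C$ caches and $K=\binom CL$ users, with $1\le L<C$. User $\cK\in\binom{[C]}{L}$ reads the caches in $\cK$. Throughout,
\[
\mu=\frac MN,\qquad t=C\mu,\qquad D=(S-1)N .
\]

\textit{Placement Phase}: Cache $c$ stores a function $Z_c$ of the files with $H(Z_c)\le M$. These functions are known to everyone. The placement is \emph{uncoded} if each cache stores a fixed set of at most $MF$ bits of the library.

\textit{Private Delivery Phase}: Given the demands $\mathbf d=(d_\cK)\in[N]^K$, the users jointly draw queries $Q=(Q_1,\dots,Q_S)$, which they all know. As is usual in PIR, and as in the scheme of \cite{VR}, the queries may depend on the placement rule but are independent of the file contents. Server $s$ broadcasts a function $A_s$ of $Q_s$ and the files.

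Privacy requires that the distribution of each $Q_s$ be the same for all $\mathbf d$. Correctness requires, for every $\mathbf d$ and $\cK$,
\[
H(W_{d_\cK}\mid Q,A_{[S]},Z_\cK)=0 .
\]
The rate is $R=\sum_sH(A_s)$. Its infimum over all $F$ and all schemes is $R^*(t)$, and its infimum under uncoded placement is $R_u^*(t)$. Our answers have fixed length, and our lower bounds apply to $\sum_sH(A_s|Q_s)$, so the results also hold for expected download.

\section{Main Results}
The first theorem concerns $0<t<1$, where $R_0(t)=(1-t)K+tR_0(1)$. Define
\begin{equation}\label{Gamma}
\Gamma=\sum_{j=L+1}^{C}\binom{j-1}{L-1}\binom{j}{L+1}.
\end{equation}
For dedicated caches, that is for $L=1$, this equals $\binom{K+1}{3}$.

\begin{theorem}\label{T1}
Let $0<t<1$. If $tR_0(1)\le(1-t)D$, then
\begin{equation}\label{ach}
R_u^*(t)\le\frac{S}{S-1}\Big(R_0(t)-\frac{t\,\Gamma}{CD}\Big).
\end{equation}
For fixed $C,L,S,t$ and $N\to\infty$, under arbitrary placement,
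\[
R^*(t)=\frac{S}{S-1}\Big(R_0(t)-\frac{t\,\Gamma}{CD}\Big)+O\Big(\frac{\log N}{N^2}\Big).
\]
\end{theorem}
\begin{proof}
The scheme is in Section~\ref{S1} and the lower bound is in Section~\ref{LB1}.
\end{proof}

In this range, therefore, coded placement affects neither of the first two terms. The next bound has no error term and covers every memory size.

\begin{theorem}\label{T2}
For $N\ge K$ and $0\le t\le C$,
\begin{equation}\label{simple}
R_u^*(t)\ge\frac{R_\infty(t)}{1+K/D}.
\end{equation}
At $t_0=D/(D+R_0(1))$, the rate $R_u^*(t_0)$ is at most $2-L/C$ times the right side.
\end{theorem}
\begin{proof}
Inequality \eqref{simple} is proved in Section~\ref{LB2}. Put $b=t_0R_0(1)$. Then $1-t_0=b/D$ and $R_0(t_0)=b(1+K/D)$, so the right side of \eqref{simple} is $\frac{S}{S-1}b$. The last term of \eqref{Gamma} gives $\Gamma\ge\frac LCK\binom{C}{L+1}$. Hence \eqref{ach} gives
\[
R_u^*(t_0)\le\frac{S}{S-1}\,b\Big(1+\Big(1-\frac LC\Big)\frac KD\Big),
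\]
and $K\le D$.
\end{proof}

So when $L/C\to1$, the bound \eqref{simple} is asymptotically attained at $t_0$ for every ratio $N/K\ge1$.

At integer $t\ge1$ the placement of \cite{VR} leaves no bit uncached, and a different construction is needed.

\begin{theorem}\label{T3}
Let $t\ge1$ be an integer, $C\ge10(t+L)$ and $N\ge K$. Put $x=R_0(t)/D$. Then
\[
\frac{t\,x}{800(t+L)}\le1-\frac{R_u^*(t)}{R_\infty(t)}\le\min\Big\{\frac KD,\ x\Big(7\ln\frac ex\Big)^{L}\Big\}.
\]
For fixed $t$ and $L$ the middle expression is $\Theta(x)$, uniformly in $C$, $N$ and $S$.
\end{theorem}
\begin{proof}
The left inequality is proved in Section~\ref{S3} and the right one in Section~\ref{LB2}. For the last claim, \eqref{R0} and $C\ge10(t+L)$ give
\begin{equation}\label{KG}
0.9^L\,K/G_t\le R_0(t)\le K/G_t ,
\end{equation}
so $K/D\le0.9^{-L}G_t\,x$.
\end{proof}

We have not optimized these constants, and we do not determine the exact coefficient of $1/N$ at these points.

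\subsection{Comparison with the product design of \cite{VR}}
The product design saves only the fraction $S^{-N}$ of $R_\infty$. In Theorem~\ref{T3} we have $x\ge1/D$, so this fraction is negligible beside the lower estimate once $N$ is large in terms of $L$. For fixed $L$, the relative excess of the product design over $R_u^*$ is then $R_0(t)/(SN)$, up to a constant and a power of $\ln(e/x)$.

Table~\ref{tab} takes $C=8$, $L=2$, $S=2$ and $t=0.9$. Here $K=28$, $\Gamma=756$ and $R_0(t)=9.1$. Theorem~\ref{T1} reads $R^*=18.2-170.1/N+O(\log N/N^2)$.

\begin{table}[h]
\centering
\caption{Achievable rates and lower bounds under uncoded placement}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$N$ & $R_{PD}$ & Scheme \eqref{ach} & Bound \eqref{simple} & Bound of \cite{BE}\\\hline
63 & 18.20 & 15.50 & 12.60 & 9.10\\
100 & 18.20 & 16.50 & 14.22 & 9.10\\
1000 & 18.20 & 18.03 & 17.70 & 9.10\\\hline
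\end{tabular}
\end{table}

\section{Achievable Scheme in Theorem~\ref{T1}}\label{S1}
A small case shows the mechanism, and the general scheme follows it.

\subsection{Example}
Take $S=2$, $N=3$, $C=3$ and $L=2$. Each user misses exactly one cache, and we call the user who misses cache $c$ user $c$.

\textbf{Placement Phase}: File $n$ has ten bits. They form three subfiles $W_{n,1},W_{n,2},W_{n,3}$ of three bits each, and one more bit $p_n$. Cache $c$ stores $W_{n,c}$ for all $n$, so $t=0.9$. The vector $P=(p_1,p_2,p_3)$ is not cached.

\textbf{Delivery Phase}: For each user $c$, draw $q_c^2$ uniformly from $\mathbb F_2^3$, and obtain $q_c^1$ by flipping its coordinate $d_c$. Server $s$ receives $(q^s_1,q^s_2,q^s_3)$, which is uniform for every demand. It forms $V_c^s=\sum_nq_c^s[n]W_{n,c}\in\mathbb F_2^3$ and sends the four bits
\[
X^s=P+V_1^s+V_2^s+V_3^s,\qquad y^s=\sum_{c=1}^3\langle q_c^s,V_c^s\rangle .
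\]
User 1 can compute $V_2^s$ and $V_3^s$. It therefore learns $P+V_1^s$ and $\langle q_1^s,V_1^s\rangle$. The sum of the first quantity over $s$ is $W_{d_1,1}$. The two quantities together give $\langle q_1^s,P\rangle$, whose sum over $s$ is $p_{d_1}$. The other users decode in the same way.

Thus one bit per server delivers three uncached bits. The rate is $0.8$, while $R_{PD}=1.05$.

\subsection{Queries and Piggybacking}\label{common}
This subsection is shared by both schemes. Cut each file into $S-1$ equal \emph{layers}. This gives $D$ layers $U_a$, indexed by $a\in[N]\times[S-1]$. In Sections~\ref{S1} and~\ref{S3}, lengths are measured in layers, and all layers are cut and placed alike. All lengths are rational, and $F$ is chosen to make them whole numbers of bits.

A part of length $w$ is placed \emph{at level $j$} if it is cut into equal subfiles indexed by $\cT\in\binom{[C]}{j}$, with subfile $\cT$ stored in the caches of $\cT$. Such a part contributes $jw$ to $t$.

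Independently for each user, draw $q^S_\cK$ uniformly from $\mathbb F_2^D$. For $s<S$, obtain $q^s_\cK$ from it by flipping coordinate $(d_\cK,s)$. Let $Q_s=(q^s_\cK)_\cK$ and
\[
V^s_\cK=\sum_aq^s_\cK[a]\,U_a,\quad\text{so that}\quad V^s_\cK+V^S_\cK=U_{(d_\cK,s)}.
\]
We cut $V^s_\cK$ like a layer. A subfile of $V^s_\cK$ with index $\cT$ can be computed from the queries and any cache in $\cT$. It suffices that user $\cK$ learn each part of $V^s_\cK$, for all $s$, up to an added string that does not depend on $s$.

Choose a part of length $w$ at level $j\ge1$ and call it the \emph{carrier}. Denote its subfiles in $V^s_\cK$ by $V^s_{\cK,\cT}$. Call the sets $\cS\in\binom{[C]}{j+L}$ \emph{groups}. For each group fix a string $P_\cS$ of length $w/\binom Cj$, made of library bits at fixed positions and padded with zeros. We say that these bits \emph{ride} on $\cS$. Server $s$ sends, for every group,
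\begin{equation}\label{X}
X^s_\cS=P_\cS+\sum_{\cK\in\binom{\cS}{L}}V^s_{\cK,\cS\setminus\cK}.
\end{equation}
The total length is $wR_0(j)$. A user $\cK\subset\cS$ meets $\cS\setminus\cK'$ for each $\cK'\ne\cK$, so it learns $P_\cS+V^s_{\cK,\cS\setminus\cK}$. Since $P_\cS$ does not depend on $s$, every user decodes the carrier of its file.

For any linear map $\varphi$ determined by $Q_s$, \eqref{X} also gives
\begin{equation}\label{share}
\varphi(P_\cS)=\varphi(X^s_\cS)+\sum_{\cT\in\binom{\cS}{j}}\varphi(V^s_{\cS\setminus\cT,\cT}).
\end{equation}
All users know the first term. The summand for $\cT$ is a \emph{share}, which can be computed by server $s$ and from any cache in $\cT$. These shares cost no memory and no download.

From now on we describe the remaining transmissions of one server and drop the superscript $s$.

\subsection{General Description}
It is enough to treat rational $t$. Otherwise approach $t$ from below, which preserves the hypothesis of \eqref{ach}.

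\textbf{Placement Phase}: The carrier has length $t$ and level $1$, so its subfiles have length $\mu$. For each group $\cS\in\binom{[C]}{L+1}$, set aside an uncached piece of length $\mu/D$ in every layer. These pieces are disjoint. They fit in a layer because $\binom{C}{L+1}\mu/D=tR_0(1)/D\le1-t$. Let $P_\cS$ be the concatenation of piece $\cS$ of all $D$ layers. The rest of each layer is also uncached.

\textbf{Delivery Phase}: The server sends \eqref{X}. It also sends, uncoded, the part of each $V_\cK$ that lies outside the carrier and the pieces.

Piece $\cS$ of $V_\cK$ is a linear function of $P_\cS$ determined by $q_\cK$. By \eqref{share}, it is a known string plus $\sum_{c\in\cS}J_{\cK,\cS,c}$, where the share $J_{\cK,\cS,c}$ has length $\mu/D$ and can be computed from cache $c$. So user $\cK$ needs only
\begin{equation}\label{need}
\sum_{c\in\cS\setminus\cK}J_{\cK,\cS,c}.
\end{equation}

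Sort the pairs $(\cK,\cS)$ by $\cV=\cK\cup\cS$. For a given $\cV$, each $\cK\in\binom{\cV}{L}$ occurs in exactly $\binom{L}{2L+1-|\cV|}$ pairs. These pairs can thus be divided into rounds, each containing one pair for every $\cK\in\binom{\cV}{L}$.

Fix a round. In it $\cS$ is determined by $\cK$, and $\cS\setminus\cK=\cV\setminus\cK$. Write $J_{\cK,c}$ for $J_{\cK,\cS,c}$. For $\cA\in\binom{\cV}{L+1}$ and $\cK\in\binom{\cV}{L}$ put
\[
Y_\cA=\sum_{c\in\cA}J_{\cA\setminus\{c\},c},\qquad y_\cK=\sum_{c\in\cV\setminus\cK}Y_{\cK\cup\{c\}} .
\]
The server sends $y_\cK$ only for those $\cK$ that do not contain $\max\cV$.

\subsubsection*{Decoding}
For every $\mathcal I\in\binom{\cV}{L-1}$,
\[
\sum_{c\in\cV\setminus\mathcal I}y_{\mathcal I\cup\{c\}}=0,
\]
because each $Y_{\mathcal I\cup\{c,c'\}}$ occurs twice. (This is the identity $\partial^2=0$ for a simplex.) If $\max\cV\in\cK$, the choice $\mathcal I=\cK\setminus\{\max\cV\}$ expresses $y_\cK$ through transmitted strings. So every user in the round knows its $y_\cK$. This string equals \eqref{need} plus shares $J_{\cK',c'}$ with $c'\in\cK$, which the user removes.

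\subsubsection*{Rate}
Uncoded delivery of the pieces would take one string of length $\mu/D$ for each pair $(\cK,\cS)$. The scheme omits one such string for each pair with $\max\cS\le\max\cK$. Counting by $j=\max\cK$ shows that there are $\Gamma$ such pairs. Each server therefore sends
\[
tR_0(1)+K(1-t)-\frac{\mu\Gamma}{D}=R_0(t)-\frac{t\,\Gamma}{CD}
\]
layers. Multiplying by $S/(S-1)$ gives \eqref{ach}.

\subsubsection*{Subpacketization}
At the memory $t_0$ of Theorem~\ref{T2}, each piece can be a single bit. Then $F=(S-1)\big(CD+\binom{C}{L+1}\big)$, which is linear in $N$.

\subsubsection*{Proof of Privacy}
For every $\mathbf d$, the query $Q_s$ is uniform on $\mathbb F_2^{DK}$. Everything that server $s$ sends is a function of $Q_s$ and the files.

\section{Achievable Scheme in Theorem~\ref{T3}}\label{S3}
We move a small part of each layer to a lower level and spend the freed memory on another part. Piggybacking lets us deliver the first part at nearly its original cost. The queries are those of Section~\ref{common}, so privacy holds as before. Put
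\begin{gather*}
\delta=\Big\lceil\frac{t}{2L}\Big\rceil,\qquad\tau=t-\delta,\qquad\gamma=\frac{G_t}{G_\tau},\\
r=\lfloor18\gamma\rfloor,\qquad\epsilon=\frac{t\,x}{50(t+L)},\qquad w=1-(\delta+1)\epsilon .
\end{gather*}
We have $\gamma=\prod_{j=\tau+1}^t(1+L/j)$. Apart from the factor with $j=t$, there are fewer than $t/(2L)$ factors, each with $j>t/2$. Hence $\gamma\le e(1+L/t)$ and $r\le49(t+L)/t$. By \eqref{KG} and $D\ge K$, we have $x\le1/G_t\le1/(\delta+1)$. Therefore
\begin{equation}\label{fit}
w\ge\frac{49}{50},\qquad r\epsilon\le wx .
\end{equation}

\textbf{Placement Phase}: Each layer has three parts:
\begin{itemize}
\item the carrier, of length $w$, at level $t$;
\item a part of length $\delta\epsilon$ at level $t+1$;
\item a part of length $\epsilon$ at level $\tau$.
\end{itemize}
The mean level is $t$, as required. Let $\cG=\binom{[C]}{t+L}$ be the set of groups. The third part consists of equal pieces indexed by $\sigma\in\cG^r$, each placed at level $\tau$. Piece $\sigma$ of every layer rides on every group that occurs in $\sigma$.

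A given group occurs in at most a fraction $r/|\cG|$ of the tuples. By \eqref{fit}, the length riding on it is at most
\[
\frac{Dr\epsilon}{|\cG|}\le\frac{wR_0(t)}{|\cG|}=\frac{w}{\binom Ct},
\]
so these bits fit in $P_\cS$.

\textbf{Delivery Phase}: The carrier is delivered by \eqref{X}. The second part is delivered by the same formula at level $t+1$ with $P_\cS=0$, which takes length $\delta\epsilon R_0(t+1)$.

For the third part, form the usual multicast strings. For $\sigma\in\cG^r$ and $\cA\in\binom{[C]}{\tau+L}$, let $Y_{\sigma,\cA}$ be the sum, over $\cK\in\binom{\cA}{L}$, of subfile $\cA\setminus\cK$ of piece $\sigma$ of $V_\cK$. These strings have total length $\epsilon R_0(\tau)$. It suffices that each $Y_{\sigma,\cA}$ reach the users $\cK\subseteq\cA$.

Cut $Y_{\sigma,\cA}$ into equal fragments indexed by pairs $(i,\cS)$ with $i\in[0:r]$ and $\cA\subset\cS\in\cG$. There is one round for each $\omega=(\cS_0,\dots,\cS_r)\in\cG^{r+1}$. Let $\omega_{-i}$ be $\omega$ with entry $i$ deleted. List the $(\tau+L)$-subsets of $\cS_i$ as $\cA_{i,1},\dots,\cA_{i,n_1}$, where $n_1=\binom{t+L}{\tau+L}$. Let $B_{i,v}$ be fragment $(i,\cS_i)$ of $Y_{\omega_{-i},\cA_{i,v}}$. Every fragment occurs exactly once among all rounds.

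For each $i$, a user $\cK\subset\cS_i$ needs $B_{i,v}$ for the $n_2=\binom t\tau$ indices $v$ with $\cK\subseteq\cA_{i,v}$. Consider the concatenation of $\sum_{i'\ne i}B_{i',v}$ over these $v$. For $i'\ne i$, the tuple $\omega_{-i'}$ contains $\cS_i$. The concatenation therefore equals $\varphi_{i,\cK}(P_{\cS_i})$ for a linear map $\varphi_{i,\cK}$ determined by the server's query. In the round, the server sends
\begin{align}
&\sum_{i=0}^rB_{i,v},&&v\in[n_1],\label{outer}\\
&\sum_{\cK\in\binom{\cS_i}{L}}\varphi_{i,\cK}(V_{\cK,\cS_i\setminus\cK}),&&i\in[0:r].\label{inner}
\end{align}

\subsubsection*{Decoding}
User $\cK\subset\cS_i$ removes the terms of the other users from \eqref{inner} and obtains $\varphi_{i,\cK}(V_{\cK,\cS_i\setminus\cK})$. This is the only share in \eqref{share} that it lacked. It now has $\varphi_{i,\cK}(P_{\cS_i})$, and \eqref{outer} gives it the fragments it needs.

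\subsubsection*{Rate}
A round delivers $(r+1)n_1$ fragments using the length of $n_1+(r+1)n_2$ fragments, and $n_2/n_1=1/\gamma$. As $r+1>18\gamma$, the third part costs
\[
\epsilon R_0(\tau)\Big(\frac1{r+1}+\frac1\gamma\Big)\le\frac{19}{18}\,\epsilon R_0(t)\,\frac{\binom{C-\tau}{L}}{\binom{C-t}{L}} .
\]
Since $\delta L\le t+L$, the last ratio is at most $\exp\big(\frac{\delta L}{C-t-L}\big)\le e^{1/9}<\frac98$. So this cost is at most $\frac{19}{16}\epsilon R_0(t)$.

Next, \eqref{R0} and $t+L+1\le4\delta L$ give
\[
\delta R_0(t+1)\le\delta\Big(1-\frac{L}{t+L+1}\Big)R_0(t)\le\Big(\delta-\frac14\Big)R_0(t).
\]
Each server thus sends at most
\[
R_0(t)\Big(w+\big(\delta-\tfrac14\big)\epsilon+\tfrac{19}{16}\epsilon\Big)=R_0(t)\Big(1-\frac{\epsilon}{16}\Big)
\]
layers. This proves the left inequality of Theorem~\ref{T3}.

\section{Lower Bounds}\label{LB}
Fix a scheme of rate $R$ with $N\ge K$. For $j\in[0:C]$ and $m\in[0:N]$, define
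\begin{align*}
h_j(m)&=\operatorname{avg}H(Z_\cU\mid W_\cB),\\
f_j(m)&=\operatorname{avg}H(A_s\mid Q_s,Z_\cU,W_\cB),\\
g_j(m)&=h_j(m)+f_j(m)=\operatorname{avg}H(Z_\cU,A_s\mid Q_s,W_\cB).
\end{align*}
The averages are over $s\in[S]$, $\cU\in\binom{[C]}{j}$ and $\cB\in\binom{[N]}{N-m}$. By privacy, these quantities do not depend on $\mathbf d$. They vanish at $m=0$ and are nondecreasing in $m$. Also $f_j(m)$ is nonincreasing in $j$, and $f_j(m)\le f_0(N)\le R/S$.

Averaging also over $n\notin\cB$ gives
\begin{equation}\label{inc}
1-\Delta g_j(m)=\operatorname{avg}H(W_n\mid Q_s,A_s,Z_\cU,W_\cB).
\end{equation}
The right side grows as $\cB$ shrinks, so $g_j$ is concave in $m$. The same argument shows that $h_j$ is concave.

For $k\in[K]$, let $\lambda_k$ be the least $j$ with $\binom jL\ge k$. Then $\lambda_1=L$, and each $j\in[L:C]$ equals $\lambda_k$ for exactly $\binom{j-1}{L-1}$ indices $k$.

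\begin{lemma}\label{chain}
For $j\in[0:C]$ and $m\in[K:N]$,
\[
(S-1)f_j(m)\ge\sum_{k=1}^K\big(1-\Delta g_{j\vee\lambda_k}(m-k+1)\big).
\]
Every summand is nonnegative.
\end{lemma}
\begin{proof}
Fix a server $s$, an ordering of the caches and an ordering $n_1,\dots,n_N$ of the files. Let $\cU_i$ be the first $i$ caches, and let $\cB_k=\{n_1,\dots,n_{N-m+k-1}\}$. List the users so that the $k$th reads only caches in $\cU_{\lambda_k}$, and let it demand $d_k=n_{N-m+k}$. Put
\[
\Omega_k=(Q,A_s,Z_{\cU_{j\vee\lambda_k}},W_{\cB_k}).
\]
By correctness,
\[
H(A_{[S]}|\Omega_k)=H(W_{d_k}|\Omega_k)+H(A_{[S]}|\Omega_k,W_{d_k}).
\]
For $k<K$ the last term is at least $H(A_{[S]}|\Omega_{k+1})$. Therefore
\begin{align*}
\sum_{s'\ne s}H(A_{s'}|Q_{s'},Z_{\cU_j},W_{\cB_1})&\ge H(A_{[S]}|\Omega_1)\\
&\ge\sum_{k=1}^KH(W_{d_k}|\Omega_k).
\end{align*}
Given $Q_s$, the other queries are independent of the files and $A_s$. So on the right we may replace $Q$ by $Q_s$ in $\Omega_k$. Each term on either side now involves a single server, and by privacy its value does not depend on the demand vector used. Average over $s$ and the two orderings, and apply \eqref{inc}, which also shows nonnegativity.
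\end{proof}

\subsection{Arbitrary placement: the lower bound in Theorem~\ref{T1}}\label{LB1}
Let $0<t<1$ and let $N$ be large. Constants in $O(\cdot)$ depend only on $C,L,S$, and $j$ ranges over $[L:C]$. Define
\[
\psi_j(m)=g_j(m)-j\mu m,\qquad\rho_j=\sum_{k=1}^K\big(1-\mu(j\vee\lambda_k)\big).
\]
Each $\psi_j$ is concave, with $\psi_j(0)=0$. Lemma~\ref{chain} becomes
\begin{equation}\label{rec}
(S-1)f_j(m)\ge\rho_j-\sum_{k=1}^K\Delta\psi_{j\vee\lambda_k}(m-k+1).
\end{equation}
We have $\rho_L=K-\mu L\binom{C+1}{L+1}=R_0(t)$. Exactly $\binom iL$ indices $k$ have $\lambda_k\le i$, so
\[
\rho_L-\rho_j=\mu\sum_{i=L}^{j-1}\binom iL=\mu\binom{j}{L+1}.
\]
Consequently
\begin{equation}\label{gsum}
\sum_{k=1}^K(\rho_L-\rho_{\lambda_k})=\mu\Gamma .
\end{equation}

Put $\theta=\rho_L/(S-1)$ and $N_0=N-K+1$. We may assume $R\le R_\infty(t)$, since otherwise there is nothing to prove. Then $f_j(m)\le\theta$. As $h_j(N)\le j\mu N$, also $\psi_j(N)\le\theta$.

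We must bound the slopes of $\psi_j$ near $N$. The plan is to show that the $\psi_j$ end at height at most about $\theta$, and that privacy forces them to gain much of this height within $O(\log N)$ steps. Concavity then limits the final slopes.

\subsubsection*{Step 1: the final slopes are small}
For $m>N-2K$, concavity gives $\Delta g_j(m)\le g_j(m)/m\le(j\mu N+\theta)/m$. Hence
\begin{equation}\label{up}
\Delta\psi_j(m)\le O(1/N)\qquad(m>N-2K).
\end{equation}
By \eqref{rec} with $j=L$ and $m=N$, the sum $\sum_k\Delta\psi_{\lambda_k}(N-k+1)$ is nonnegative. By \eqref{up}, each of its terms is then at least $-O(1/N)$. Concavity now gives
\begin{equation}\label{low}
\Delta\psi_{\lambda_k}(m)\ge-O(1/N)\qquad(1\le m\le N-k+1).
\end{equation}
This covers $\psi_L$ for all $m\le N$, and every $\psi_j$ for $m\le N_0$.

\subsubsection*{Step 2: the caches are almost evenly spread over the files}
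Let $m\in[N_0:N]$. By \eqref{rec} and \eqref{up}, $f_L(m)\ge\theta-O(1/N)$. By \eqref{low},
\[
\psi_L(m)\le\psi_L(N)+O(1/N)\le\theta+O(1/N).
\]
Subtracting these bounds gives $h_L(m)\le L\mu m+O(1/N)$.

Han's inequality \cite{Han} says that the average entropy of a $j$-subset of a family of random variables, divided by $j$, is nonincreasing in $j$. Applied conditionally on $W_\cB$, it gives
\[
h_j(m)\le\frac jLh_L(m)\le j\mu m+O(1/N).
\]
Therefore
\begin{equation}\label{top}
\psi_j(m)\le\theta+O(1/N)\qquad(N_0\le m\le N).
\end{equation}

In the other direction, \eqref{low} gives $\psi_j(N_0)\ge-O(1)$, so $h_j(N_0)\ge j\mu N_0-O(1)$. By concavity of $h_j$, we get $h_j(m)\ge j\mu m-O(m/N)$ for $m\le N_0$. That is,
\begin{equation}\label{bot}
\psi_j(m)\ge f_j(m)-O(m/N)\qquad(m\le N_0).
\end{equation}

\subsubsection*{Step 3: the initial rise is fast}
Put
\[
\Psi(m)=\sum_{k=1}^K\psi_{\lambda_k}(m),\qquad\Psi^*=\frac1{S-1}\sum_{k=1}^K\rho_{\lambda_k},
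\]
and let $\kappa=K/(S-1)$. For $m\in[K:N_0]$,
\[
\Psi(m)-\Psi(m-K)=\sum_{k'=1}^K\sum_{k=1}^K\Delta\psi_{\lambda_{k'}}(m-k+1).
\]
The $K$ terms of the sum in \eqref{rec} occur as distinct terms of this double sum. All the other terms are at least $-O(1/N)$ by \eqref{low}. So the sum in \eqref{rec} is at most $\Psi(m)-\Psi(m-K)+O(1/N)$.

Insert this in \eqref{rec}, apply \eqref{bot}, and sum over $j=\lambda_1,\dots,\lambda_K$. The result is
\[
\Psi(m)\ge\Psi^*-\kappa\big(\Psi(m)-\Psi(m-K)\big)-O(m/N),
\]
which rearranges to
\[
\Psi^*-\Psi(m)\le\frac{\kappa}{1+\kappa}\big(\Psi^*-\Psi(m-K)\big)+O(m/N).
\]
Iterate from $\Psi(0)=0$ up to $m_0=K\lceil\ln N/\ln(1+1/\kappa)\rceil$. As $m_0=O(\log N)$, we obtain
\begin{equation}\label{rise}
\Psi(m_0)\ge\Psi^*-O(\log N/N).
\end{equation}

\subsubsection*{Step 4: the coefficient}
Fix $k$, and let $j=\lambda_k$ and $m=N-k+1$. Concavity and \eqref{top} give
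\[
(m-m_0)\,\Delta\psi_j(m)\le\theta-\psi_j(m_0)+O(1/N).
\]
By \eqref{up}, replacing $m-m_0$ by $N$ raises the left side by at most $O(\log N/N)$. Sum over $k$, and use \eqref{rise} and then \eqref{gsum}:
\begin{align*}
N\sum_{k=1}^K\Delta\psi_{\lambda_k}(N-k+1)&\le K\theta-\Psi^*+O\Big(\frac{\log N}{N}\Big)\\
&=\frac{\mu\Gamma}{S-1}+O\Big(\frac{\log N}{N}\Big).
\end{align*}
Finally, \eqref{rec} with $j=L$ and $m=N$ yields
\[
\frac{S-1}{S}R\ge(S-1)f_L(N)\ge R_0(t)-\frac{\mu\Gamma}{D}-O\Big(\frac{\log N}{N^2}\Big).
\]
Since $\mu=t/C$, this completes the proof of Theorem~\ref{T1}.

\subsection{Uncoded placement: the lower bounds in Theorems~\ref{T2} and~\ref{T3}}\label{LB2}
Let $u_j$ be the probability that a uniformly chosen library bit lies in none of $j$ uniformly chosen distinct caches. For uncoded placement, $h_j(m)=(1-u_j)m$. Hence $f_j$ is concave and $1-\Delta g_j=u_j-\Delta f_j$.

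Choose $j_0\in[L:C]$. Put $\nu=\binom{j_0}{L}$, $f=f_0(N)$ and
\[
\beta_k=\sum_{i=1}^k\Delta f_{\lambda_i}(N-i+1),\qquad\beta_0=0 .
\]
Keeping the first $\nu$ terms in Lemma~\ref{chain}, with $j=0$ and $m=N$, gives
\[
(S-1)f\ge\sum_{j=L}^{j_0}\binom{j-1}{L-1}u_j-\beta_\nu .
\]
Since $f_j$ is nonincreasing in $j$, induction on $k$ gives $f_{\lambda_k}(N-k+1)\le f-\beta_{k-1}$. Concavity then gives $\beta_k-\beta_{k-1}\le(f-\beta_{k-1})/(N-k+1)$, or
\[
f-\beta_k\ge\frac{N-k}{N-k+1}(f-\beta_{k-1}).
\]
These inequalities telescope to $\beta_\nu\le\nu f/N$. With $f\le R/S$, we conclude that
\begin{equation}\label{unc}
R\ge\frac{S}{S-1}\cdot\frac{1}{1+\nu/D}\sum_{j=L}^{j_0}\binom{j-1}{L-1}u_j .
\end{equation}

A bit stored in $\ell$ caches is missed by $j$ random caches with probability $\binom{C-\ell}{j}/\binom Cj=\binom{C-j}{\ell}/\binom C\ell$. This is convex and nonincreasing in $\ell$, and the mean of $\ell$ over the library is at most $t$. By Jensen's inequality, $u_j$ is at least the linear interpolation of this sequence at $t$.

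Moreover, $\binom{j-1}{L-1}\binom{C-j}{\ell}$ counts the $(\ell+L)$-subsets of $[C]$ whose $L$th smallest element is $j$. For $j_0=C$, the sum in \eqref{unc} is therefore at least $R_0(t)$. This proves \eqref{simple}, and with it the bound $K/D$ in Theorem~\ref{T3}.

Now assume the hypotheses of Theorem~\ref{T3}. By the same count, the sum in \eqref{unc} is at least $(1-\pi)R_0(t)$. Here $\pi$ is the probability that a uniform $(t+L)$-subset of $[C]$ has fewer than $L$ elements in $[j_0]$. Thus
\[
1-\frac{R}{R_\infty(t)}\le\pi+\frac{\nu}{D}.
\]
Put $\Lambda=\ln(e/x)\ge1$, and choose
\[
b=\Big\lceil\frac{\Lambda C}{t+L}\Big\rceil\le\frac{2\Lambda C}{t+L},\qquad j_0=\min\{Lb,C\}.
\]
If $j_0=C$, then $\pi=0$. Otherwise $[j_0]$ consists of $L$ blocks of size $b$, and a subset with fewer than $L$ elements there misses one of the blocks. So in both cases
\[
\pi\le Le^{-b(t+L)/C}\le Lx/e .
\]
Using $G_t\le(e(t+L)/L)^L$ and \eqref{KG},
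\[
\nu\le K\Big(\frac{j_0}{C}\Big)^L\le(2e\Lambda)^L\frac{K}{G_t}\le(6.1\Lambda)^LR_0(t).
\]
Since $6.1^L+L/e\le7^L$, we get $\pi+\nu/D\le(7\Lambda)^Lx$. This completes the proof of Theorem~\ref{T3}.

\begin{thebibliography}{99}
\bibitem{Chor} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{Zhang} X. Zhang, K. Wan, H. Sun, M. Ji and G. Caire, ``On the fundamental limits of cache-aided multiuser private information retrieval,'' \emph{IEEE Trans. Commun.}, 2021, arXiv:2010.06492.
\bibitem{VR} K. Vaidya and B. S. Rajan, ``Multi-access cache-aided multi-user private information retrieval,'' arXiv:2201.11481.
\bibitem{MKR} P. N. Muralidhar, D. Katyal and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
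\bibitem{Zhang2} X. Zhang, K. Wan, H. Sun, M. Ji and G. Caire, ``A new design of cache-aided multiuser private information retrieval with uncoded prefetching,'' arXiv:2102.01643.
\bibitem{Rajput} C. Rajput and B. S. Rajan, ``On cache-aided multi-user private information retrieval with small caches,'' arXiv:2212.12888.
\bibitem{VRPDA} K. Vaidya and B. S. Rajan, ``Cache-aided multi-user private information retrieval using PDAs,'' arXiv:2212.12979.
\bibitem{Tandon} R. Tandon, ``The capacity of cache aided private information retrieval,'' in \emph{Proc. Allerton Conf.}, 2017.
\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{BE} F. Brunero and P. Elia, ``Fundamental limits of combinatorial multi-access caching,'' arXiv:2110.07426.
\bibitem{NR} K. K. K. Namboodiri and B. S. Rajan, ``Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement,'' arXiv:2212.12686.
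\bibitem{Shah} N. B. Shah, K. V. Rashmi and K. Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{LFR} K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{Piggy} K. V. Rashmi, N. B. Shah and K. Ramchandran, ``A piggybacking design framework for read- and download-efficient distributed storage codes,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{YMA1} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Hier} N. Karamchandani, U. Niesen, M. A. Maddah-Ali and S. N. Diggavi, ``Hierarchical coded caching,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{BU} K. Banawan and S. Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, 2018.
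\bibitem{YMA2} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, 1978.
\end{thebibliography}

\end{document}
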